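# The Price of Prioritizing in Real Time: A Sharp Square-Root Law for Exchangeable Streams with a Known Base Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An off-line detector ranks a stream after seeing all of it, while a real-time detector must fix each item's priority on arrival. Neither is told which items are interesting, and both are charged for every misordered pair. We determine the worst-case cost of real-time operation on exchangeable streams with a known base rate. If an off-line detector has risk at most $\rho_t$ on $t$ items, with $\rho_t$ nonincreasing, then one call to it per item gives a real-time detector whose risk $R$ on $k$ items satisfies

$$\sqrt R\le \frac1k\sum_{t\le k}\sqrt{\rho_t}+O\Big(\frac{\log^2k}{\sqrt k}\Big).$$

The main term is sharp, and the error term is sharp up to its logarithms. When risk is summed over time, real-time operation costs a factor of 4, up to lower-order terms, and 4 is best possible. Without a known base rate, the sharp law is the arithmetic mean of the $\rho_t$, and no constant factor suffices.

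## 1. Introduction

This paper concerns the following problem. Pieces of information arrive one at a time. Some come from an interesting process and the rest from a mundane one, and we wish to order them so that the interesting pieces are examined first. Our knowledge of the two processes improves as the stream grows, but a priority, once assigned, is final. How much is lost by having to decide early?

Helman and Gore [5] formulated this prioritization problem and distinguished three kinds of **phenomena detector**. A Class 1 detector applies a scoring rule fixed during training. A Class 2 detector sees the whole stream before ranking it. A Class 3 detector scores each piece on arrival, using everything seen so far. They proved that optimal Class 2 detection amounts to sorting by posterior probability, and that optimal Class 1 detection is NP-hard. They left the properties of Class 3 open, although it is the one class that both learns from the stream and acts in real time.

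We relate Class 3 to the other two classes. Let $\rho^*_t$ be the optimal Class 2 risk on a stream of length $t$. The following results hold for exchangeable streams, with every misordered pair counted. The first three assume, as [5] does, that the base rate of phenomena is known.

1. *A square-root law*: For every prior, greedy insertion has risk at most $(\frac1k\sum_{t\le k}\sqrt{\rho^*_t}+O(k^{-1/2}\log^2k))^2$. It is deterministic, and it runs in polynomial time whenever posteriors can be computed in polynomial time.

2. *Sharpness*: For every nonincreasing step-shaped Class 2 risk curve, we find the exact interval of limiting values that the optimal Class 3 risk can take. Its upper end is the square-root law.

3. *A factor of 4*: A simple rule that uses no prior converts any Class 2 detector into a Class 3 detector. It multiplies the risk, summed over time, by at most 4, up to lower-order terms. No method achieves a smaller constant.

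4. *Unknown base rates*: Here the sharp law is the arithmetic mean of the $\rho^*_t$. In addition, a search-tree detector is at least as good as the optimal Class 1 detector at every stream length.

Earlier work on sequential ranking treats different problems. Byrne [3] considers irrevocable insertion when each label is revealed immediately, and observes that a perfect ranking is then trivial. On-line learning with pairwise losses [11] uses labels and revises its scoring function. Mathieu and Vladu [7] insert the vertices of a fixed tournament on-line, so their comparisons do not improve with time. Ailon and Mohri [1] show that QuickSort preserves the expected bipartite loss of a fixed preference function, and our Theorem 5.2 adapts their argument.

The main proof starts from the conformal rank of the new item [10]. That rank is uniformly distributed, but it need not be uniform given the past [2], and this is the main technical obstacle. We overcome it by viewing the errors of the current ordering as a growing Young diagram. The description of a diagram by its rotated profile, and the half-derivative estimate behind Lemma A.1, are modeled on Vershik and Kerov [9].

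Section 2 gives the formulation. Sections 3 and 4 contain the upper and lower bounds, and Section 5 treats unknown base rates.

## 2. Mathematical Formulation

### 2.1 Assumptions and Notation

A detector receives a training sample $DB$ and a stream of transactions $X_1,\dots,X_k$, where $k\ge2$. The hidden label $Y_t$ is 1 if $X_t$ is a **phenomenon** and 0 if it is **normal**. We call $(X_t,Y_t)$ **item** $t$, and write $m_t$ for the number of normal items among the first $t$. Throughout, $J=\lceil\log_2k\rceil$ and $x_\pm=\max(\pm x,0)$.

In the model of [5], a pair $\theta=\langle\theta_N,\theta_M\rangle$ of distributions on a finite space is drawn from a prior, and $DB$ is sampled from $\theta_N$. Given $\theta$, the items are independent of each other and of $DB$. Each is normal with probability $\lambda$, the **base rate**, and its transaction is drawn from $\theta_N$ or $\theta_M$ accordingly.

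Our upper bounds use only two properties of this model.

**(E)** Given $DB$, the items are exchangeable.

**(B)** A number $\lambda$ is known such that $E(m_t-\lambda t)^2\le t$ for all $t\le k$.

Both hold for every prior, and hence for every fixed $\theta$. They also hold for any fixed collection of items presented in random order, with $\lambda$ its fraction of normal items. The constants in our upper bounds are absolute.

### 2.2 Detectors and Their Risk

An **ordering** $\sigma$ lists items from lowest to highest priority. An **inversion** is a pair in which a phenomenon lies below a normal item, and $inv(\sigma)$ is the number of inversions. If detector $pd$ gives the first $t\ge2$ items the ordering $\sigma_t$, its risk is

$$rsk_t(pd)=\frac{E[inv(\sigma_t)]}{t(t-1)}.$$

Detectors may be randomized, and ties are broken at random.

A **Class 1 detector** orders items by a score that depends only on $DB$ and the transaction.

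A **Class 2 detector** may compute $\sigma_t$ in any way from $DB,X_1,\dots,X_t$.

A **Class 3 detector** has the same information, but must obtain $\sigma_t$ by inserting item $t$ into $\sigma_{t-1}$. It chooses a **cut** $c\in\{0,\dots,t-1\}$, the number of earlier items placed below the new one. This is equivalent to giving each item a final real-valued score on arrival. We write $OPT_3(k)$ for the least Class 3 risk at length $k$.

**Technical Note:** The loss in [5] omits pairs of identical transactions. We count them, since a Class 3 detector can order them. Both orders of such a pair have the same expected cost, so the two risks differ by a constant that does not depend on the detector. Our inequalities refer to the risk that counts all pairs.

### 2.3 The Class 2 Risk Curve

Let $\rho_t^*$ be the least Class 2 risk at length $t$, and set $\rho^*_1=\rho^*_2$.

**Observation 2.1:** Assume (E). Then:

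(a) $\rho_t^*$ is nonincreasing in $t$.

(b) Every Class 1 detector has risk at least $\rho_2^*$.

(c) $OPT_3(k)\ge\sum_{t=2}^k\frac{2(t-1)}{k(k-1)}\rho_t^*$.

**Proof:** Condition on $DB,X_1,\dots,X_t$, and let $p_i$ be the posterior probability that $Y_i=1$. Then

$$Pr\{Y_i=1,Y_j=0\}-Pr\{Y_i=0,Y_j=1\}=p_i-p_j. \tag{2.1}$$

As in [5], sorting by $p_i$ is therefore optimal for every pair at once. By (E), $2\rho_t^*$ is the expected minimum of the two conditional probabilities in (2.1), for any distinct $i,j\le t$. Jensen's inequality gives (a).

The risk of a Class 1 detector does not depend on $t$, and at $t=2$ it is at least $\rho_2^*$. This gives (b).

A Class 3 detector fixes the order of items $i<t$ at time $t$, so that pair costs at least $2\rho_t^*$. This gives (c). □

## 3. From Class 2 Detectors to Class 3 Detectors

### 3.1 Two Insertion Rules

**Definition 3.1:** Let $pd$ be a Class 2 detector and let $\Lambda\ge1$. The **stretch rule** with factor $\Lambda$ inserts item $t$ as follows. It presents the first $t$ transactions to $pd$ in a fresh uniformly random order. If $pd$ ranks $q$ items below item $t$, the rule chooses the cut

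$$\lfloor\lambda t+\Lambda(q-\lambda t)\rfloor,$$

truncated to $\{0,\dots,t-1\}$.

The rule pushes the item away from the expected boundary between normal items and phenomena. This magnifies the item's own error, but helps it avoid the errors already frozen into the ordering.

**Definition 3.2:** The **greedy detector** computes the posteriors $p_1,\dots,p_t$ given $DB,X_1,\dots,X_t$. It chooses a cut minimizing the sum of $p_i-p_t$ over the items $i$ below the cut.

By (2.1), this minimizes the expected number of new inversions. The greedy detector does not need to know $k$. It takes polynomial time if the prior is an explicit finite list or, more generally, if posteriors can be computed in polynomial time.

### 3.2 The Cost of One Insertion

Let $\sigma$ contain $m$ normal items. At cut $c$, let $F$ be the number of phenomena below the cut and $P$ the number of normal items above it. Then $F-P=c-m$.

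The **profile** of $\sigma$ is defined by $e(c-m)=\min(F,P)$. We set $e=0$ at all other integers and interpolate linearly.

**Lemma 3.1:**

(a) The slope of $e$ lies in $[0,1]$ to the left of 0 and in $[-1,0]$ to the right. Also, $\int e=inv(\sigma)$ and $e(0)^2\le inv(\sigma)$.

(b) An insertion at cut $m+x$ creates $e(x)+x_+$ inversions if the item is normal, and $e(x)+x_-$ if it is a phenomenon.

(c) No insertion decreases the profile at any point.

**Proof:** We have $e=F$ for $x\le0$ and $e=P$ for $x\ge0$, which gives the slopes. A normal item creates $F$ inversions and a phenomenon creates $P$, which gives (b).

Number the phenomena from the bottom and the normal items from the top. Let $D$ be the set of pairs $(a,b)$ such that phenomenon $a$ lies below normal item $b$. Then $|D|=inv(\sigma)$, and $D$ is closed under decreasing either coordinate.

Consider the cut $m+x$ and a pair with $a-b=x$. Either $a\le F$ and $b\le P$, so the pair is in $D$, or $a>F$ and $b>P$, so it is not. Hence $e(x)$ counts the members of $D$ with $a-b=x$. This proves the rest of (a).

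Finally, $(a,b)\in D$ exactly when the $a$-th phenomenon has at least $b$ normal items above it. Insertions preserve this property, which proves (c). □

For a Class 3 detector, write $G_s=E[inv(\sigma_s)]$, with $G_s=0$ for $s\le1$, and define

$$\varepsilon_t=3+\sum_{j=0}^{J-1}\Big[8J\,2^{-j}\big(G_{t-2^j}-G_{t-2^{j+1}}\big)\Big]^{1/2}.$$

**Lemma 3.2:** Let $\Lambda\ge1$ be a constant. Assume (E), and assume (B) unless $\Lambda=1$. Let $\sigma_1,\dots,\sigma_{t-1}$ be produced by any Class 3 detector, where $2\le t\le k$. Let $pd$ be a Class 2 detector, and let $b\ge\sqrt{rsk_t(pd)}+2/\sqrt t$. Then the expected number of inversions created by the stretch rule at time $t$ is at most

$$\Lambda tb^2+\frac{G_{t-1}}{\Lambda t}+\varepsilon_t. \tag{3.1}$$

**Proof:** See Appendix.

The lemma allows any earlier history, and the greedy cut is at least as good as any other rule applied to the same ordering. Hence (3.1) also bounds $G_t-G_{t-1}$ for the greedy detector, for every $\Lambda$ and $pd$.

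### 3.3 The Square-Root Law

**Theorem 3.1:** Assume (E) and (B). Let $pd$ be a Class 2 detector with $rsk_t(pd)\le\rho_t$ for $2\le t\le k$, where $1\ge\rho_1\ge\dots\ge\rho_k$. Put

$$b_t=\sqrt{\rho_t}+\frac{12J^2}{\sqrt t},\qquad \Lambda_t=\frac{b_1+\dots+b_t}{t\,b_t}.$$

The Class 3 detector $pd'$ that uses the stretch rule with factors $\Lambda_t$ satisfies

$$\sqrt{rsk_k(pd')}\le\frac1k\sum_{t=1}^k\sqrt{\rho_t}+O\Big(\frac{\log^2k}{\sqrt k}\Big).$$

The greedy detector satisfies the same bound with $\rho_t=\rho_t^*$.

**Proof:** See Appendix.

**Corollary 3.1:** Assume (E) and (B), and let $r=OPT_3(k)$. The greedy detector has risk $O(r\log(1/r)+k^{-1}\log^4k)$.

**Proof:** If $r=0$, every $\rho^*_t$ with $t\le k$ vanishes, and we read the first term as 0. Otherwise let $T=\lceil k\sqrt r\rceil$. The terms with $t\le T+1$ contribute at most $(T+1)/k$ to $\frac1k\sum\sqrt{\rho^*_t}$. By Cauchy–Schwarz and Observation 2.1(c), the others contribute at most $(\frac r2\ln\frac kT)^{1/2}$. Now apply Theorem 3.1. □

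A real-time ordering is consulted throughout the stream, so it is natural to sum its risk over time. For this criterion the fixed factor $\Lambda=2$ suffices, and no knowledge of the risk curve is needed.

**Theorem 3.2:** Assume (E) and (B). Let $pd$ be any Class 2 detector, and let $pd'$ use the stretch rule with $\Lambda=2$. Then

$$\Big(\sum_{t=2}^k rsk_t(pd')\Big)^{1/2}\le2\Big(\sum_{t=2}^k rsk_t(pd)\Big)^{1/2}+O(\log^2k).$$

The same holds when $pd'$ is the greedy detector.

**Proof:** See Appendix.

**Discussion:**

1. The stretch rule treats $pd$ as a black box and requires no stability of it. Since it uses no prior, its guarantee in Theorem 3.2 holds for each $\theta$ separately.

2. The benchmark in Theorem 3.2 may re-rank everything at every step. In particular, the greedy detector is within a factor 4 of the best Class 3 detector for time-summed risk, up to the stated error term.

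3. Prioritization and classification again behave differently, as they did in [5]. By exchangeability, the optimal sequential classification error is exactly the arithmetic mean of the optimal off-line errors. If nothing is known during the first fraction $\delta$ of the stream and everything is known afterward, classification loses order $\delta$, while prioritization loses order $\delta^2$.

4. Theorem 3.1 has the form of the reversed Brunn–Minkowski inequality for coconvex sets [6], with the set $D$ of inversions playing the role of the body. That inequality suggested the statement. It does not yield a detector, because the detector cannot see $D$.

## 4. Sharpness of the Bounds

The constructions in this section lie within the model of [5], with a finite transaction space, a finitely supported prior, and an empty training sample. Fix $\lambda\in(0,1)$ and let $\kappa=\lambda(1-\lambda)/2$, the risk of a random ordering.

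**Theorem 4.1:** Let $u:(0,1]\to[0,1]$ be a nonincreasing, left-continuous step function. There is a sequence of priors, indexed by $k$, with

$$\max_{2\le t\le k}|\rho_t^*-\kappa\,u(t/k)^2|\to0\quad\text{and}\quad OPT_3(k)\to r$$

if and only if

$$\kappa\int_0^1 2x\,u(x)^2dx\;\le\; r\;\le\;\kappa\Big(\int_0^1u(x)\,dx\Big)^2.$$

**Proof:** See Appendix.

**Theorem 4.2:**

(a) For every $\gamma>0$ and all large $k$, there is a prior with $\sum_t\rho_t^*=\Omega(k)$ under which every Class 3 detector $pd'$ has $\sum_{t=2}^krsk_t(pd')\ge(4-\gamma)\sum_{t=2}^k\rho_t^*$.

(b) For $\lambda=1/2$ and all large $k$, there is a prior with $\sqrt{OPT_3(k)}\ge\frac1k\sum_{t\le k}\sqrt{\rho_t^*}+\Omega(k^{-1/2})$.

**Proof:** See Appendix.

These lower bounds apply to detectors that know the prior and have unlimited computing time.

## 5. Detection Without a Known Base Rate

With $\Lambda=1$, the stretch rule inserts each item at its Class 2 rank and does not use $\lambda$.

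**Theorem 5.1:**

(a) Assume only (E). Let $pd$ be any Class 2 detector. Let $pd'$ be the greedy detector, or the detector that uses the stretch rule with $\Lambda=1$. Then

$$\sqrt{rsk_k(pd')}\le\Big(\frac1k\sum_{t=2}^krsk_t(pd)\Big)^{1/2}+O\Big(\frac{\log^{5/2}k}{\sqrt k}\Big).$$

(b) For all $\delta,\gamma\in(0,1)$ there is a $\rho>0$ such that, for all large $k$, some prior on $(\lambda,\theta_N,\theta_M)$ has the following properties. Up to $O(k^{-4})$, $\rho_t^*$ equals $\rho$ for $t\le\delta k$ and 0 afterward. Every Class 3 detector has $rsk_t\ge(1-\gamma)\rho\,\delta k/t$ for $\delta k\le t\le k$.

**Proof:** See Appendix.

By (b), the arithmetic mean in (a) cannot be reduced by any constant factor. The ratio of time-summed risks is at least about $\ln(1/\delta)$, so Theorem 3.2 fails with every constant if (B) is dropped.

Our last result has no error term. The **search-tree detector** compares items $i$ and $j$ by their posteriors given $DB$, $X_i$ and $X_j$ alone, breaking ties by independent uniform tags attached to the items. It inserts each item into a binary search tree without rebalancing, and reads the ordering from left to right. These are the pairwise optimal comparisons of [5]. They can be cyclic, in which case no Class 1 detector realizes them.

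**Theorem 5.2:** Assume (E). For every $k$, the search-tree detector has risk exactly $\rho_2^*$. It is therefore at least as good as every Class 1 detector.

**Proof:** We follow [1], with exchangeability in place of random pivots. The direct comparison of a pair has expected cost $2\rho_2^*$.

The tree reverses the comparison of $i<j$ exactly when, for a necessarily unique $h<i$, the following event occurs: items $h,i,j$ reach the same empty slot of the tree built from the first $h-1$ items, and their comparisons form a cycle. The reversal changes the loss by $Y_a-Y_b$, where $a$ and $b$ are the items immediately below and above $h$ in the cycle.

The event is symmetric in the three items, so each is equally likely to be the one arriving at time $h$. The three corresponding changes sum to zero. The last claim follows from Observation 2.1(b). □

## 6. Conclusions

For exchangeable streams, we have determined how much a real-time detector can be forced to lose against an off-line one. With a known base rate, the square root of its risk is governed by the mean of the square roots of the off-line risks, and the time-summed price is a factor of 4. Without a known base rate, the arithmetic mean takes over. One greedy detector attains all three bounds.

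Some questions remain. At a single fixed length, Corollary 3.1 approximates the best Class 3 risk only within a logarithmic factor and an additive term, and we have not obtained a constant factor. The logarithms in the error terms may be removable. Finally, our results do not cover streams whose order is controlled by an intruder.

## Appendix

**Lemma A.1:** Let $Q$ be a uniformly random $h$-element subset of $\{0,\dots,t-1\}$, where $1\le h\le t\le2^J$. There is a random variable $Z\ge0$, depending only on $Q$, with $EZ^2\le8J/h$ and the following property. For every nonnegative 1-Lipschitz function $f$ on $\mathbf R$, every $\Lambda>0$ and every real $a$,

$$\Big|\frac1h\sum_{q\in Q}f(\Lambda q+a)-\frac1t\sum_{q=0}^{t-1}f(\Lambda q+a)\Big|\le Z\Big(\int f\Big)^{1/2}.$$

**Proof:** Replacing $f$ by $f(\Lambda x+a)/\Lambda$ reduces the claim to $\Lambda=1$ and $a=0$.

Let $\omega$ be the uniform distribution on $Q$ minus the uniform distribution on $\{0,\dots,t-1\}$. For each dyadic interval $I\subseteq\{0,\dots,2^J-1\}$ with $|I|\ge2$, let $\chi_I$ be $+1$ on its left half, $-1$ on its right half, and 0 elsewhere. Put

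$$\omega_I=\sum_q\chi_I(q)\omega(q),\qquad f_I=\frac1{|I|}\sum_q\chi_I(q)f(q).$$

Since $\omega$ has total mass zero, the Haar expansion gives $\sum_qf(q)\omega(q)=\sum_If_I\omega_I$.

The quantity $\omega_I$ is the error of a sample mean taken without replacement, so $E\omega_I^2\le|I\cap[0,t)|/(ht)$. Summing over the $J$ levels gives $E\sum_I\omega_I^2\le J/h$.

Pair each point in the left half of $I$ with its translate in the right half. The two values of $f$ differ by at most $|I|$, and by at most the larger of them. By Cauchy–Schwarz,

$$f_I^2\le\frac1{|I|}\sum_{q\in I}\min(|I|,f(q))^2.$$

For $y\ge0$ we have $\sum_{\ell=2,4,8,\dots}\min(\ell,y^2/\ell)\le4\min(y,y^2)$. The Lipschitz condition gives $\min(f(q),f(q)^2)\le2\int_{q-1/2}^{q+1/2}f$. Hence $\sum_If_I^2\le8\int f$.

Take $Z^2=8\sum_I\omega_I^2$ and apply Cauchy–Schwarz. □

**Proof of Lemma 3.2:** Let $\pi$ be the ordering returned by $pd$ at time $t$, and let $L=inv(\pi)$. By (E), shuffling does not change the risk, so $EL\le t^2\,rsk_t(pd)$. Let $q_i\in\{0,\dots,t-1\}$ be the position of item $i$ in $\pi$.

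Let $\mathcal G_0$ record $DB$, the random bits used before time $t$, and the $t$ labeled items listed in the order $\pi$, without their arrival times. By (E), the shuffled list is independent of the shuffle. Therefore, given $\mathcal G_0$, the sequence $(q_1,\dots,q_t)$ is a uniformly random permutation.

Let $\mathcal G_s$ record $\mathcal G_0$ and $q_1,\dots,q_s$. For $s<t$ it determines the profile $e_s$ of $\sigma_s$. We set $e_s=0$ for $s\le0$.

Write $m=m_t$, which $\mathcal G_0$ determines, and put

$$\eta=(1-1/\Lambda)(m-\lambda t),\qquad \xi(q)=\lambda t+\Lambda(q-\lambda t)-m=\Lambda(q-m+\eta).$$

Before truncation, the chosen cut is $m_{t-1}+x$ with $|x-\xi(q_t)|\le1$. Truncation, when it occurs, moves $x$ toward 0 and leaves $e_{t-1}(x)$ equal to 0. By Lemma 3.1(a) and (b), the number of new inversions is at most

$$\big[(1-Y_t)\,\xi(q_t)_++Y_t\,\xi(q_t)_-\big]+e_{t-1}(\xi(q_t))+2. \tag{A.1}$$

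*The first term.* Its expectation given $\mathcal G_0$ is $\Lambda\Phi(\eta)/t$, where, summing over positions in $\pi$,

$$\Phi(\eta)=\sum_{q\text{ normal}}(q-m+\eta)_++\sum_{q\text{ phenomenon}}(m-q-\eta)_+.$$

The number $n_0$ of normal items at positions $q\ge m$ equals the number of phenomena at positions $q<m$. Lemma 3.1(a), applied to $\pi$, gives $n_0\le\sqrt L$. Moreover,

$$L=\sum_{q\text{ normal}}q-\sum_{q<m}q=\Phi(0).$$

Passing from 0 to $\eta$ can increase only one of the two sums in $\Phi$. In that sum, the $n_0$ misplaced items add $n_0|\eta|$, and the others add at most $\sum_{i\ge0}(|\eta|-i)_+\le\eta^2/2+|\eta|$. Thus $\Phi(\eta)\le(\sqrt L+|\eta|+1)^2$.

We have $E\eta^2\le t$, either by (B) or because $\Lambda=1$. Minkowski's inequality gives $E\Phi(\eta)\le t^2b^2$. The first term of (A.1) therefore has expectation at most $\Lambda tb^2$.

*The second term.* For a function $f$, write $\bar f=\frac1t\sum_{q=0}^{t-1}f(\xi(q))$. The sum of a nonnegative unimodal function over a grid of spacing $\Lambda$ is at most its maximum plus $1/\Lambda$ times its integral. Since $e_{t-1}\le t$, this gives

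$$E\,\bar e_{t-1}\le\frac{G_{t-1}}{\Lambda t}+1.$$

It remains to handle the dependence between $q_t$ and $e_{t-1}$. Write

$$e_{t-1}=\sum_{j=0}^{J-1}f_j,\qquad f_j=e_{t-2^j}-e_{t-2^{j+1}}.$$

By Lemma 3.1(a) and (c), each $f_j$ is nonnegative and 1-Lipschitz, with $E\int f_j=G_{t-2^j}-G_{t-2^{j+1}}$. It vanishes if $2^j\ge t$.

Otherwise let $s=t-2^j$. Given $\mathcal G_s$, the functions $f_j$ and $\xi$ are fixed, and $q_t$ is uniform on $Q_j=\{q_{s+1},\dots,q_t\}$. Hence

$$Ef_j(\xi(q_t))=E\Big[2^{-j}\sum_{q\in Q_j}f_j(\xi(q))\Big].$$

Unconditionally, $Q_j$ is a uniformly random subset of size $2^j$. Lemma A.1 holds for all functions and offsets at once, so it applies even though $f_j$ depends on $Q_j$. With Cauchy–Schwarz it gives

$$E\big[f_j(\xi(q_t))-\bar f_j\big]\le\Big[8J\,2^{-j}\,E\int f_j\Big]^{1/2}.$$

Summing over $j$ and substituting in (A.1) proves (3.1). □

In the next proofs, $d_s=G_s-G_{s-1}\ge0$.

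**Lemma A.2:** For positive nonincreasing weights $w_s$ and every $t\le k$,

$$\sum_{s\le t}w_s\varepsilon_s^2\le18\sum_{s\le t}w_s+16J^3\sum_{s<t}w_sd_s.$$

In particular, if $U=\sum_{s\le k}d_s/s$, then $\sum_{s\le k}\varepsilon_s/s=O(J+J^2\sqrt U)$.

**Proof:** By Cauchy–Schwarz,

$$\varepsilon_s^2\le18+16J^2\sum_{j<J}2^{-j}(G_{s-2^j}-G_{s-2^{j+1}}).$$

For fixed $j$, an increment $d_i$ occurs on the right for at most $2^j$ values of $s$, all larger than $i$. This gives the first claim. For the second, take $w_s=1/s$, apply Cauchy–Schwarz, and use $\sum_{s\le k}1/s\le2J$. □

The next three proofs use only (3.1), so they also cover the greedy detector.

**Proof of Theorem 3.1:** Let $B_t=b_1+\dots+b_t$. Since $b_t$ is nonincreasing, $B_t\ge tb_t\ge12J^2\sqrt t$, and so $\Lambda_t\ge1$. For $t\ge2$, Lemma 3.2 gives

$$G_t\le G_{t-1}(1+b_t/B_t)+b_tB_t+\varepsilon_t.$$

Since $(B_t+b_t)B_{t-1}\le B_t^2$, it follows that

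$$\frac{G_t}{B_t}\le\frac{G_{t-1}}{B_{t-1}}+b_t+\frac{\varepsilon_t}{B_t}.$$

Hence $G_t\le B_t(B_t+A_t)$, where $A_t=\sum_{s\le t}\varepsilon_s/B_s$.

We show by induction that $A_t\le12J^2\sqrt t$. If this holds for all $s<t$, then $G_s\le2B_s^2$ for those $s$, and

$$\sum_{s<t}\frac{d_s}{B_s^2}\le3\sum_{s<t}\frac{d_s}{1+G_s}\le3\ln(1+G_k)\le6J.$$

Lemma A.2 with $w_s=B_s^{-2}$ now gives $\sum_{s\le t}\varepsilon_s^2/B_s^2\le36J+96J^4\le144J^4$. Cauchy–Schwarz completes the induction. Consequently

$$\sqrt{G_k}\le B_k+A_k/2\le\sum_{t\le k}\sqrt{\rho_t}+30J^2\sqrt k.$$

Dividing by $\sqrt{k(k-1)}$ proves the theorem. For the greedy detector, take $pd$ optimal and use Observation 2.1(a). □

**Proof of Theorem 3.2:** Let $b_t=\sqrt{rsk_t(pd)}+2/\sqrt t$ for $t\ge2$. Summation by parts gives

$$U=\frac{G_k}k+\sum_{t<k}\frac{G_t}{t(t+1)}. \tag{A.2}$$

With $\Lambda=2$, Lemma 3.2 reads $d_t/t\le2b_t^2+G_{t-1}/(2t^2)+\varepsilon_t/t$. By (A.2), the middle terms sum to at most $U/2$. Lemma A.2 then gives

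$$U\le4\sum b_t^2+O(J+J^2\sqrt U).$$

Hence $\sqrt U\le2(\sum b_t^2)^{1/2}+O(J^2)$. By Minkowski's inequality, $(\sum b_t^2)^{1/2}\le(\sum rsk_t(pd))^{1/2}+O(\sqrt J)$.

Finally, $G_t\le t(t-1)/2$ implies $rsk_t(pd')\le G_t/(t(t+1))+1/(t+1)$. By (A.2), $\sum rsk_t(pd')\le U+\ln k$. □

**Proof of Theorem 5.1(a):** With $b_t$ as in the preceding proof and $\Lambda=1$, Lemma 3.2 gives

$$\frac{G_t}{t+1}\le\frac{G_{t-1}}t+b_t^2+\frac{\varepsilon_t}t.$$

Let $K=\max_{t\le k}G_t/(t+1)$. By (A.2), $U=O(JK)$. Lemma A.2 gives $K\le\sum b_t^2+O(J+J^{5/2}\sqrt K)$, and hence $\sqrt K\le(\sum rsk_t(pd))^{1/2}+O(J^{5/2})$. Now use $G_k\le(k+1)K$. □

The lower bounds require information that appears at prescribed times, although the stream is stationary. Secret sharing provides it.

**Lemma A.3:** Consider a finitely supported prior under which a transaction is a tuple $(W_1,\dots,W_n)$ of finite-valued signals. Let $T_1,\dots,T_n\ge0$ be integers. There is another finitely supported prior, on a finite space, whose stream can be coupled with the first so that the labels agree and the following holds.

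Condition on a certain event of probability at least $1-k^{-4}$ that is independent of the original model. Then, for each $t\le k$, the first $t$ new transactions reveal the signals $W_j$ with $T_j<t$ of the first $t$ items, and nothing else about the original model.

**Proof:** Regard each $W_j$ as an element of a finite cyclic group, and let $A=\{1,\dots,k^6\}$. Add to $\theta$, independently for each $j$, a uniformly random table $K_j$ of group elements indexed by $A$. Add also shares $sh_j(a)$, $a\in A$, of that table in Shamir's scheme [8]. Thus any $T_j$ shares are independent of $K_j$, and any $T_j+1$ shares determine it.

A new transaction consists of a uniform tag $a\in A$ and, for each $j$, the pair $(sh_j(a),\,W_j+K_j(a))$. Condition on the $k$ tags being distinct.

If $t>T_j$, the table is known and $W_j$ can be read. The $j$-th components are then functions of these signals and of independent randomness. If $t\le T_j$, the $t$ table entries in use are independent and uniform given the shares, so the $j$-th components reveal nothing. □

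We say that $W_j$ is **released after** $T_j$. The exceptional event changes any risk by $O(k^{-4})$, and we suppress it below.

**Observation A.1:** Suppose $a$ items have independent labels, each normal with probability $\lambda$, and are ordered independently of those labels. Let $\Delta$ be the largest deviation of the number of phenomena in an initial segment from its mean. Doob's $L^2$ inequality gives $E\Delta\le\sqrt a$. At every cut $c$ there are at least $(1-\lambda)c-\Delta$ phenomena below and at least $\lambda(a-c)-2\Delta$ normal items above.

**Proof of Theorem 4.1:** Necessity follows from Observation 2.1(c) and Theorem 3.1.

*The upper endpoint.* Let $u=u_j$ on $(\tau_{j-1},\tau_j]$, where $0=\tau_0<\dots<\tau_n=1$. **Stage** $j$ consists of the times $t$ with $t/k$ in this interval.

Give each item an independent uniform variable $V\in[0,1]$. Its signal $W_j$ is its label if $V>u_j$, and a blank otherwise. Release $W_j$ after $\lfloor\tau_{j-1}k\rfloor$. During stage $j$, the labels of items with $V>u_j$ are known, and the other labels are independent of everything observed. Hence $\rho_t^*=\kappa u_j^2$.

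Call an item *hidden* if it arrives in a stage $j$ with $V\le u_j$. Fix any Class 3 detector and condition on all the variables $V$. The $a_j$ hidden items of stage $j$ are ordered among themselves independently of their labels. Each pair of them is therefore inverted with probability $2\kappa$.

Now consider a hidden item of a later stage. Its label is independent of the labels of those $a_j$ items and of its own cut $c$ among them. By Observation A.1, its expected number of inversions with them is at least

$$E\big[(1-\lambda)(\lambda(a_j-c)-2\Delta)+\lambda((1-\lambda)c-\Delta)\big]\ge2\kappa a_j-2\sqrt k.$$

Sum over all pairs of hidden items, and apply Jensen's inequality to the number of hidden items. For every $t\le k$ we obtain

$$G_t\ge\kappa\Big(\sum_{s\le t}u(s/k)\Big)^2-O(nk^{3/2}). \tag{A.3}$$

Together with Theorem 3.1, this shows that $OPT_3(k)\to\kappa(\int u)^2$.

*The other values.* Suppose several priors are placed on disjoint transaction spaces and mixed. The first transaction identifies the component, so both $\rho_t^*$ and $OPT_3(k)$ are linear in the mixture.

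For $0\le j\le n$, apply the preceding construction to the indicator function of $(0,\tau_j]$. Mix these priors with weights $u_j^2-u_{j+1}^2$, where $u_0=1$ and $u_{n+1}=0$. The Class 2 curve is again $\kappa u^2$, and

$$OPT_3(k)\to\kappa\sum_j(u_j^2-u_{j+1}^2)\tau_j^2=\kappa\int_0^12x\,u(x)^2dx.$$

Mixing the priors for the two endpoints gives every intermediate value. □

**Proof of Theorem 4.2:** (a) Let $\bar u(x)=\frac1x\int_0^xu$. By (A.3), for the upper-endpoint priors the limiting ratio of time-summed risks is at least $\int_0^1\bar u^2/\int_0^1u^2$.

Take $u(x)=\min(1,\sqrt{\delta/x})$, a standard near-extremizer for Hardy's inequality [4]. Then $\int u^2=\delta(1+\ln(1/\delta))$. For $x\ge\delta$ we have $\bar u(x)=2\sqrt{\delta/x}-\delta/x$, so $\int\bar u^2\ge4\delta\ln(1/\delta)-O(\delta)$. Choose $\delta$ small, and approximate $u$ uniformly by a nonincreasing step function.

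(b) Let $\delta=1/(4\sqrt k)$ and $T=\lceil\sqrt k\rceil$. The prior chooses a fair bit $z$. Each item has a signal $V\in\{1,2,3\}$, with distribution $(\frac12-\delta,\delta,\frac12)$ if $z=0$ and $(\frac12,\delta,\frac12-\delta)$ if $z=1$. Its label is $0$, $z$ or $1$ when $V$ is 1, 2 or 3, respectively. In both cases $\lambda=1/2$.

Release $V$ after $T$. Then $\rho_t^*=1/8$ for $t\le T$. Afterward $\rho^*_t=0$, since sorting by $V$ makes no errors.

The first $T$ items are ordered independently of their labels and of $z$, at expected cost $T(T-1)/8$. The two signal distributions have Kullback–Leibler divergence $-\delta\ln(1-2\delta)\le4\delta^2$. By Pinsker's inequality, their $k$-fold products are at total variation distance at most $1/2$.

A later item has $V=2$ with probability $\delta$, whatever $z$ is. Given this event, its cut $c$ among the first $T$ items satisfies $E[z(T-c)+(1-z)c]\ge T/4$, by the total variation bound. By Observation A.1, it creates at least $T/8-2\sqrt T$ inversions in expectation. Therefore

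$$G_k\ge\frac{T(T-1)}8+(k-T)\,\delta\Big(\frac T8-2\sqrt T\Big)=\Big(\frac5{32}-o(1)\Big)k.$$

On the other hand, $(\sum_t\sqrt{\rho_t^*})^2=(\frac4{32}+o(1))k$. Taking square roots proves (b). □

**Proof of Theorem 5.1(b):** Fix integers $w$ and $H$, with $w$ and $H/w$ large. The prior chooses $\ell$ uniformly from $\{0,\dots,H\}$. Each item has a value $V$ uniform on $\{1,\dots,H\}$, and is a phenomenon when $V>\ell$. Thus $\lambda=\ell/H$.

The signal $W=V+B$, with independent noise $B$ uniform on $\{1,\dots,w\}$, is visible from the start. The value $V$ is released after $T=\lfloor\delta k\rfloor$. After the release, $\rho_t^*=0$.

Since $\ell$ is independent of all values and signals, placing $i$ below $j$ costs $(V_i-V_j)_+/(H+1)$ on average over $\ell$. Let $2\rho$ be the least expected cost of ordering two items given their signals $W$, so that $\rho_t^*=\rho$ for $t\le T$. Let $\beta$ be the least expected cost given the signal $W$ of one item and the value $V$ of the other.

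If $D$ is symmetric about 0 with $|D|\le w$, and $a$ ranges over a translate of the integers, then

$$\sum_a\min\big(E(D+a)_+,E(D+a)_-\big)=\sum_aE(D-|a|)_+=\tfrac12ED^2+O(w).$$

Away from the ends of its range, $W$ takes each value with probability $1/H$, and given $W$ the value $V$ is uniform on $w$ consecutive integers. Pairs near the ends contribute $O(w^3/H^3)$ to $\rho$ and $\beta$.

Apply the identity first with $D$ the difference of two independent copies of $B$, and then with $D=B-EB$. As $w$ and $H/w$ tend to infinity,

$$2\rho\sim\frac{w^2}{12H^2},\qquad\beta\sim\frac{w^2}{24H^2}.$$

Fix $w$ and $H$ so that $\beta\ge(1-\gamma/2)\rho$.

Consider an item arriving after time $T$. Condition on its value, and on the signals $W$ and the order of the first $T$ items. The values of those $T$ items remain independent. At every cut, the conditional mean cost against them is at least the sum of the $T$ pairwise optima, and this sum has expectation $\beta T$. By Doob's inequality, the largest deviation of the cost from its conditional mean, over all cuts, has expectation $O(\sqrt T)$. Hence, for $t\ge T$,

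$$G_t\ge\rho T(T-1)+(t-T)\big(\beta T-O(\sqrt T)\big).$$

For large $k$ this is at least $(1-\gamma)\rho\,\delta k\,t$, which proves the claim. □
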